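\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\proofof}[2]{\medskip\noindent\textsc{Proof of #1} \ref{#2}\ }
\newcommand{\QED}{\hfill$\Box$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Expansions of all orders with sharp remainders\\ for distributions of maxima in the H\"usler-Reiss model}
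\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:} We expand the distribution of the normalized maxima of a Gaussian triangular array of any dimension in powers of $b_n^{-2}$, where $b_n$ is the upper $1/n$ normal quantile. The leading term is the H\"usler-Reiss distribution whose parameter is the rescaled variogram of the $n$th row. Suppose that these variograms can be realized on a sphere of fixed radius, as is the case whenever they have a non-degenerate limit. Then, for large $n$, the uniform error after $K\le b_n^2$ terms has exact order $(2K-1)!!\,b_n^{-2K}$, with constants depending only on the radius, and the least error over all $K$ is asymptotic to $\sqrt{2\pi\ln n}/n$. For bivariate arrays the upper bound, multiplied by $2^K$, holds with an absolute constant for all correlations in $[-1,1]$. We also characterize the arrays which admit a uniform expansion of a given order around a non-degenerate limit, and show by a trivariate example that non-degeneracy cannot be omitted.

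{\bf Key Words:} H\"usler-Reiss distribution; Gaussian triangular array; complete asymptotic expansion; uniform remainder; optimal truncation.
\end{quote}

\section{Introduction}
Maxima of Gaussian vectors can remain dependent in the limit if the correlations approach one as the sample grows. Consider a triangular array whose $n$th row consists of $n$ independent $d$-dimensional Gaussian vectors with standard margins, correlation matrix $\Sigma_n$ and distribution function $F_n$. Write $\Phi$ and $\varphi$ for the $N(0,1)$ distribution function and density, $\one=(1,\dots,1)^\top$, and define for $n\ge3$
\begin{equation}\label{norming}
n(1-\Phi(b_n))=1,\qquad u_n(\bx)=b_n\one+\bx/b_n,\qquad \Gamma_n=2b_n^2(\one\one^\top-\Sigma_n).
\end{equation}
By the theorem of H\"usler and Reiss \cite{HR}, in the form given in \cite{Kab}, the condition $\Gamma_n\to\Gamma$ implies that $F_n^n(u_n(\bx))$ converges to
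\begin{equation}\label{HRlaw}
H_\Gamma(\bx)=e^{-V_\Gamma(\bx)},\qquad V_\Gamma(\bx)=\E\max_{1\le j\le d}\exp\Big(W_j-\frac12\Var W_j-x_j\Big),\qquad \bx\in\R^d.
\end{equation}
Here $W$ is any centered Gaussian vector with variogram $\Gamma$, that is, $\Var(W_j-W_l)=\Gamma_{jl}$; the choice of $W$ does not affect $V_\Gamma$, see \cite{KSH}. For $d=2$ and correlation $\rho_n$ one usually sets $\lambda_n=(b_n^2(1-\rho_n)/2)^{1/2}$ and $\Gamma_{12}=4\lambda^2$, and writes $H_\lambda$ for $H_\Gamma$. Then
\begin{equation}\label{HRtwo}
-\ln H_\lambda(x,y)=e^{-x}\Phi\Big(\lambda+\frac{y-x}{2\lambda}\Big)+e^{-y}\Phi\Big(\lambda+\frac{x-y}{2\lambda}\Big),
\end{equation}
with $H_0$ and $H_\infty$ understood as limits.

This convergence is slow. For $d=1$, Hall \cite{Hall} proved that the best rate under linear normalization is $1/\ln n$, and Nair \cite{Nair} found the corrections of order $b_n^{-2}$ and $b_n^{-4}$; exact rates in several metrics are given in \cite{LMT}. Series expansions for normal extremes in one and two dimensions, in terms of Bell polynomials, are due to Nadarajah \cite{Nad1,Nad2}. Expansions and penultimate approximations for bivariate normal maxima were studied by Frick and Reiss \cite{FR}. The work closest to ours is that of Hashorva, Peng and Weng \cite{HPW}. For $d=2$ and $\lambda\in(0,\infty)$ they assumed
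\begin{equation}\label{refined}
\lambda_n=\lambda-\alpha b_n^{-2}-\beta b_n^{-4}+o(b_n^{-4})
\end{equation}
and computed, at each fixed $(x,y)$, the two corrections to $H_\lambda$ which leave an error $o(b_n^{-4})$. They treated $\lambda=0$ and $\lambda=\infty$ under further conditions on $\rho_n$. Uniform convergence rates in this bivariate model were then obtained by Liao and Peng \cite{LP}, and second-order expansions for powered maxima and under power normalization in \cite{ZP,WL}.

The purpose of this paper is to continue the expansion of \cite{HPW} to every order and every dimension, uniformly in $\bx$, and to find out how accurate it can be made. In the spirit of penultimate approximation we expand around $H_{\Gamma_n}$, so no condition like \eqref{refined} is needed. All coefficients are obtained by differentiating the single function $s\mapsto V_{s^2\Gamma_n}(s\bx)$ at $s=1$. Our assumption is that the entries of $\Gamma_n$ are the squared distances between points on a sphere whose radius does not depend on $n$. Under it we determine the order of the uniform error after $K$ terms, simultaneously for all $K\le b_n^2$ and all $d$. Although the series diverges, its first $\lfloor\ln n\rfloor$ terms leave an error asymptotic to $\sqrt{2\pi\ln n}/n$, and no truncation is asymptotically better. For $d=2$ a slightly weaker upper bound needs no assumption on $\rho_n$, so it includes both extreme cases. To our knowledge, remainder estimates of this kind have not been given before.

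Section \ref{sec2} contains the statements, and Section \ref{sec3} their proofs.

\section{Main Results}\label{sec2}
For $r\ge0$ let $\cG_r$ be the class of symmetric matrices $\Gamma$, of any finite size and with zero diagonal, for which $r^2\one\one^\top-\Gamma/2$ is positive semidefinite. These are the matrices of squared distances of points on a Euclidean sphere of radius $r$. The class grows with $r$, and $\Gamma_n\in\cG_{b_n}$ always holds. For $d=2$, $\Gamma_n\in\cG_r$ means $\lambda_n\le r$.

A variogram $\Gamma$ is called \emph{non-degenerate} if $v^\top\Gamma v<0$ for all $v\ne0$ with $v^\top\one=0$. By compactness of the unit sphere, $r^2\one\one^\top-\Gamma/2$ is then positive definite for some $r$. Thus $\Gamma_n\in\cG_r$ for all large $n$ whenever $\Gamma_n$ tends to such a $\Gamma$.

Given $\Gamma\in\cG_r$ and $\bx\in\R^d$, let $W$ be centered Gaussian with covariance matrix $r^2\one\one^\top-\Gamma/2$ and put $M=\max_j(W_j-x_j)$. By \eqref{HRlaw},
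\begin{equation}\label{defG}
G(s):=V_{s^2\Gamma}(s\bx)=e^{-r^2s^2/2}\,\E e^{sM},\qquad s>0.
\end{equation}
Hence $G$ extends to an entire function, which does not depend on the choice of $r$. Set
\[
w_k=(2k-1)!!=\frac{(2k)!}{2^kk!},\qquad m_k=(-1)^kw_k,\qquad
a_k=\frac{(-1)^k}{2^kk!}\,\frac{\mathrm d^{2k}}{\mathrm ds^{2k}}\frac{G(s)}s\bigg|_{s=1},\qquad k\ge0,
\]
and define $P_k=P_k(\Gamma,\bx)$ by the identity of formal power series
\begin{equation}\label{defP}
\sum_{k\ge0}P_kz^k=\exp\bigg(G(1)-\frac{\sum_{k\ge0}a_kz^k}{\sum_{k\ge0}m_kz^k}\bigg).
\end{equation}
With all derivatives taken at $s=1$, the first coefficients are
\[
P_0=1,\qquad P_1=\frac12G''-G',\qquad P_2=\frac12P_1^2-\frac18\big(G^{(4)}-4G'''+8G''-16G'\big).
\]
The error after $K$ terms is
\[
\Delta_{n,K}(\bx)=F_n^n(u_n(\bx))-H_{\Gamma_n}(\bx)\sum_{k=0}^{K-1}\frac{P_k(\Gamma_n,\bx)}{b_n^{2k}},
\]
and $\|\cdot\|_\infty$ stands for the supremum norm on $\R^d$.

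\begin{theorem}\label{th1}
For every $r>0$ there are positive constants $c,C,n_0$, depending only on $r$, with the following property. If $n\ge n_0$, $d\ge1$ and $\Gamma_n\in\cG_r$, then for all integers $1\le K\le b_n^2$
\begin{equation}\label{main1}
c\,\frac{(2K-1)!!}{b_n^{2K}}\le\|\Delta_{n,K}\|_\infty\le C\,\frac{(2K-1)!!}{b_n^{2K}}
\end{equation}
and
\begin{equation}\label{main2}
\bigg|\frac{b_n^{2K}}{(2K-1)!!}\,\|\Delta_{n,K}\|_\infty-\frac1{1+2Kb_n^{-2}}\bigg|\le\frac C{\sqrt K}.
\end{equation}
\end{theorem}

Since the constants are free of $K$, the number of terms may grow with $n$. The next theorem gives the best accuracy that can be reached in this way.

\begin{theorem}\label{th2}
Suppose that $\Gamma_n\in\cG_r$ for a fixed $r$ and all large $n$; the dimension may depend on $n$ arbitrarily. Then, as $n\to\infty$,
\[
\inf_{K\ge1}\|\Delta_{n,K}\|_\infty\sim\|\Delta_{n,\lfloor\ln n\rfloor}\|_\infty\sim\frac{\sqrt{2\pi\ln n}}n.
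\]
\end{theorem}

For bivariate arrays Theorem \ref{th1} covers every bounded sequence $\lambda_n$, and in particular the extreme case $\lambda=0$. At the cost of a factor $2^K$ in the upper bound, boundedness can be dropped.

\begin{theorem}\label{th3}
Let $d=2$. There is an absolute constant $C$ such that, whenever $b_n\ge2$, $\rho_n\in[-1,1]$ and $1\le K\le b_n^2$,
\begin{equation}\label{main3}
\|\Delta_{n,K}\|_\infty\le C\,\frac{2^K(2K-1)!!}{b_n^{2K}}.
\end{equation}
In particular, $K=\lfloor b_n^2/4\rfloor$ gives an error $O((\ln n)^{1/4}n^{-1/2})$ uniformly in $\rho_n\in[-1,1]$.
\end{theorem}

We now return to expansions around the limit distribution. The analogue of \eqref{refined} turns out to be necessary as well as sufficient, at every order. For $d=2$ and $K=1$, a converse of this type under power normalization is noted in \cite[Remark 2.1]{WL}.

\begin{corollary}\label{cor1}
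Fix $d\ge2$ and $K\ge1$, and let $\Gamma_n\to\Gamma$ with $\Gamma$ non-degenerate. The following are equivalent.
\begin{itemize}
\item[(i).] There are matrices $A_1,\dots,A_K$ such that $\Gamma_n=\Gamma+\sum_{k=1}^KA_kb_n^{-2k}+o(b_n^{-2K})$.
\item[(ii).] There are bounded functions $Q_1,\dots,Q_K$ such that
\[
\sup_{\bx\in\R^d}\Big|F_n^n(u_n(\bx))-H_\Gamma(\bx)-\sum_{k=1}^KQ_k(\bx)b_n^{-2k}\Big|=o(b_n^{-2K}).
\]
\end{itemize}
In this case $Q_k(\bx)$ is the $k$th Taylor coefficient at $z=0$ of $H_{\Gamma(z)}(\bx)\sum_{j=0}^KP_j(\Gamma(z),\bx)z^j$, where $\Gamma(z)=\Gamma+\sum_{j=1}^KA_jz^j$.
\end{corollary}

In dimension three, odd powers of $b_n^{-1}$ may occur even if all bivariate margins satisfy \eqref{refined}. So non-degeneracy cannot be deleted from Corollary \ref{cor1}.

\begin{proposition}\label{prop1}
There is a trivariate array for which $\Gamma_n$ is, for large $n$, a convergent power series in $b_n^{-2}$ with constant term $((j-l)^2)_{j,l\le3}$, and such that at $\bx=(0,1/2,0)$
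\[
F_n^n(u_n(\bx))=c_0+c_1b_n^{-2}+c_2b_n^{-3}+O(b_n^{-4})\qquad\text{with }c_2\ne0.
\]
\end{proposition}

\begin{remark}\label{rem1}\rm
Let $d=2$, $\lambda\in(0,\infty)$, $\omega=(y-x)/(2\lambda)$ and $\eta(x)=(x^2/2+x)e^{-x}$. By \eqref{HRtwo},
\begin{equation}\label{Gtwo}
G(s)=e^{-sx}\Phi(s\lambda+\omega)+e^{-sy}\Phi(s\lambda-\omega),
\end{equation}
and two differentiations give
\[
P_1=\eta(x)\Phi(\lambda+\omega)+\eta(y)\Phi(\lambda-\omega)-\lambda(\lambda^2+x+y+2)e^{-x}\varphi(\lambda+\omega).
\]
Under \eqref{refined} we get $Q_1=(P_1+2\alpha e^{-x}\varphi(\lambda+\omega))H_\lambda$, which is the term $\kappa H_\lambda$ of \cite{HPW}. The cases $K=1,2$ of Corollary \ref{cor1} show that the expansions in Theorems 2.1 and 2.2 of \cite{HPW} hold uniformly on $\R^2$.

For the extreme cases take $K=2$ in Theorem \ref{th3}. For fixed $x,y$, and whatever the speed of $\lambda_n$, we obtain
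\begin{align*}
\frac{F_n^n(u_n(x,y))}{H_\infty(x,y)}-1&=\frac{\eta(x)+\eta(y)+o(1)}{b_n^2}+\big(2e^{-(x+y)/2}+o(1)\big)(1-\Phi(\lambda_n))&&\text{if }\lambda_n\to\infty,\\
\frac{F_n^n(u_n(x,x))}{H_0(x,x)}-1&=\frac{\eta(x)+o(1)}{b_n^2}-\big(\sqrt{2/\pi}\,e^{-x}+o(1)\big)\lambda_n&&\text{if }\lambda_n\to0.
\end{align*}
\end{remark}

\begin{remark}\rm
An example with unrestricted dimension is the rescaled Ornstein-Uhlenbeck process of Brown and Resnick \cite{BR}, observed at any points $0\le t_1<\dots<t_d\le T$. Here $\Sigma_n=(\exp(-|t_j-t_l|/b_n^2))_{j,l}$, and the Markov property gives
\[
\one^\top\Sigma_n^{-1}\one=1+\sum_{j<d}\tanh\frac{t_{j+1}-t_j}{2b_n^2}\le1+\frac T{2b_n^2}.
\]
So $\Sigma_n-(1-T/(2b_n^2))\one\one^\top$ is positive semidefinite, which means $\Gamma_n\in\cG_r$ with $r^2=T/2$. Theorems \ref{th1} and \ref{th2} therefore hold uniformly over all finite subsets of $[0,T]$.
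\end{remark}

\section{Proofs}\label{sec3}
Throughout we write
\[
b=b_n\ge2,\qquad \ve=b^{-2},\qquad N=\lfloor b^2\rfloor,\qquad V=V_{\Gamma_n}(\bx)=G(1),\qquad g(s)=G(s)/s,
\]
and $Z$ is a standard normal variable. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $r$. We first derive an exact formula for $1-F_n(u_n(\bx))$, then estimate the remainder of its expansion, and finally carry that estimate through the exponential in \eqref{defP}. The last step adapts the principle that the late coefficients of a function of a factorially divergent series come from its linearization, see \cite{Bender,Bor}. Truncation near the least term is a classical device, see \cite{Olver}.

We shall use $w_k=\E Z^{2k}$, $w_k\ge k!$, $w_kw_l\le w_{k+l}$ and Stirling's formula $w_k\sim\sqrt2(2k/e)^k$. By concavity $\ln w_k\ge\int_0^k\ln(2u)\dd u$, so that
\begin{equation}\label{wlow}
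w_kz^k\ge(2kz/e)^k\ge e^{-1/(2z)},\qquad z>0,\ k\ge1.
\end{equation}
If $T$ has a continuous distribution function, $\sigma>0$ and $\E e^{\sigma T}<\infty$, then Fourier inversion applied to $y\mapsto e^{\sigma y}\PP(T>y)$ gives
\begin{equation}\label{inv}
\PP(T>0)=\frac1{2\pi\ii}\int_{\sigma-\ii\infty}^{\sigma+\ii\infty}\E e^{sT}\,\frac{\mathrm ds}s,
\end{equation}
provided that the integral converges absolutely.

We also need the Gaussian concentration inequality \cite[Theorem 5.5]{BLM}: an $r$-Lipschitz function $Y$ of a standard Gaussian vector satisfies $\E e^{\sigma(Y-\E Y)}\le e^{\sigma^2r^2/2}$ for all real $\sigma$. It applies to the variable $M$ in \eqref{defG}. The case $\sigma=1$ and Jensen's inequality give $\ln V\le\E M\le\ln V+r^2/2$. Consequently
\begin{equation}\label{mom}
\E e^{\sigma M}\le CV^\sigma,\qquad -1\le\sigma\le3.
\end{equation}
This bound is the reason why the dimension does not enter the constants.

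\begin{lemma}\label{le1}
If $\Gamma_n\in\cG_r$ for some $r<b$, then
\[
n\big(1-F_n(u_n(\bx))\big)=\frac{\bar a}{\bar m},\qquad\text{where}\quad \bar a=\E\,g(1+\ii Z/b),\quad \bar m=\E\frac1{1+\ii Z/b}=\E\frac1{1+\ve Z^2}.
\]
\end{lemma}

\proofof{Lemma}{le1}
With $Z$ independent of $W$, the vector $\sqrt{b^2-r^2}\,Z\one+W$ has covariance matrix $b^2\Sigma_n$. Hence $1-F_n(u_n(\bx))=\PP(T>0)$ for $T=\sqrt{b^2-r^2}\,Z+M-b^2$. By \eqref{defG} we have $\E e^{sT}=e^{b^2(s^2/2-s)}G(s)$ and $|G(1+\ii t)|\le Ve^{r^2t^2/2}$. So \eqref{inv} applies with $\sigma=1$ and yields
\[
1-F_n(u_n(\bx))=\frac{e^{-b^2/2}}{2\pi}\int_\R e^{-b^2t^2/2}g(1+\ii t)\dd t=\frac{\varphi(b)}b\,\bar a.
\]
For $d=1$ and $\bx=0$ we have $G=1$, and this reads $1/n=\bar m\,\varphi(b)/b$. Divide the two identities. \QED

It is convenient to handle a number together with its expansion. Let $\mathcal A$ be the algebra of pairs $f=(\bar f,\sum_{k=0}^Nf_kz^k)$, consisting of a real number and a real polynomial modulo $z^{N+1}$. All operations act on the two components separately. Put
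\[
R_Kf=\ve^{-K}\Big(\bar f-\sum_{k<K}f_k\ve^k\Big),\qquad 0\le K\le N.
\]
Let $a=(\bar a,\sum a_kz^k)$ and $m=(\bar m,\sum m_kz^k)$. Summing a geometric progression, we find
\begin{equation}\label{Rm}
R_Km=(-1)^K\E\frac{Z^{2K}}{1+\ve Z^2}=(-1)^Kw_K\Big(\frac1{1+2K\ve}+O(K^{-1/2})\Big),\qquad1\le K\le N.
\end{equation}
For the second equality note that the expectation equals $w_K\E(1+\ve\chi)^{-1}$, where $\chi$ is chi-squared with $2K+1$ degrees of freedom, and that $\ve\,\E|\chi-2K|\le3\ve\sqrt K\le3K^{-1/2}$.

For $K\ge1$ define the function $D$, holomorphic in $\re\zeta>0$, by
\[
g(\zeta)=\sum_{l<2K}\frac{g^{(l)}(1)}{l!}(\zeta-1)^l+(\zeta-1)^{2K}D(\zeta).
\]
Taking $\zeta=1+\ii Z/b$ and expectations, and using Cauchy's formula, we obtain
\begin{equation}\label{Ra}
a_K=(-1)^Kw_KD(1),\qquad R_Ka=(-1)^K\E\big[Z^{2K}D(1+\ii Z/b)\big],\qquad
D(\zeta)=\frac1{2\pi\ii}\oint\frac{g(s)\dd s}{(s-1)^{2K}(s-\zeta)}.
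\end{equation}
The contour lies in $\re s>0$ and winds once around $1$ and $\zeta$.

\begin{lemma}\label{le2}
Let $\Gamma_n\in\cG_r$, $b^2\ge4(1+r^2)$ and $1\le K\le N$. Put $\theta_K=\PP(M+S_{2K}>0)$, where $S_{2K}$ is a sum of $2K$ independent standard exponential variables, independent of $M$. Then
\[
\big|a_K-(-1)^Kw_K\theta_K\big|+\Big|R_Ka-\frac{(-1)^Kw_K\theta_K}{1+2K\ve}\Big|\le\frac{Cw_K}{\sqrt K}\,(1+V)^{2-1/(2K)}.
\]
\end{lemma}

\proofof{Lemma}{le2}
Write $j=2K$, $B=(1+V)^{2-1/j}$, $L(s)=\E e^{sM}$ and $\zeta=1+\ii t$ with $t\in\R$. In \eqref{Ra} take the rectangle with sides on $\re s=1/j$, $\re s=2-1/j$ and $\im s=\pm(|t|+2)$. On it $|s-\zeta|\ge1/2$. By \eqref{mom}, $|L(s)|\le CB$ in the whole strip $1/j\le\re s\le2-1/j$. The integral of $|s-1|^{-j}$ over a horizontal side is at most $2^{1-j}$. Over either of the two full vertical lines it is at most
\begin{equation}\label{vert}
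(1-1/j)^{-j}\int_\R(1+v^2)^{-K}\dd v\le4\int_\R\frac{\mathrm dv}{1+Kv^2}=\frac{4\pi}{\sqrt K}.
\end{equation}
Now decompose
\[
\frac{g(s)}{s-\zeta}=-\frac{L(s)}{\zeta s}+\frac{L(s)}{s-\zeta}\Big(\frac{e^{-r^2s^2/2}-1}s+\frac1\zeta\Big).
\]
On the rectangle the second term is bounded by $CBe^{r^2(|t|+2)^2/2}\le CBe^{r^2t^2}$, so it contributes $O(BK^{-1/2}e^{r^2t^2})$ to $D(\zeta)$.

In the integral of the first term we discard the right and the horizontal sides, and extend the left side, which is run downwards, to a full line. Since $|s|\ge1$ on all the discarded and added parts, \eqref{vert} shows that this costs $O(BK^{-1/2})$. As $j$ is even, what remains is
\[
\frac1\zeta\cdot\frac1{2\pi\ii}\int_{1/j-\ii\infty}^{1/j+\ii\infty}\frac{L(s)}{(1-s)^j}\,\frac{\mathrm ds}s=\frac{\theta_K}\zeta,
\]
by \eqref{inv} for $T=M+S_j$. Thus
\[
\Big|D(1+\ii t)-\frac{\theta_K}{1+\ii t}\Big|\le CBK^{-1/2}e^{r^2t^2},\qquad t\in\R.
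\]
The choice $t=0$ gives the estimate of $a_K$. Since $2r^2\ve\le1/2$ and $K\ve\le1$, we have
\[
\E\big[Z^{2K}e^{r^2\ve Z^2}\big]=w_K(1-2r^2\ve)^{-K-1/2}\le Cw_K.
\]
Hence $|R_Ka-\theta_KR_Km|\le CBK^{-1/2}w_K$ by \eqref{Ra}, and \eqref{Rm} finishes the proof. \QED

For $q\in\{1,2\}$ and $f\in\mathcal A$ define
\[
|f|_K=q^{-K}\max(|f_K|,|R_Kf|),\qquad \|f\|=\max_{0\le K\le N}\frac{|f|_K}{w_K}.
\]
We shall take $q=1$ for Theorem \ref{th1} and $q=2$ for Theorem \ref{th3}. Observe that
\begin{equation}\label{zero}
|f|_0=|\bar f|=\ve|R_1f|\le2\ve\|f\|\qquad\text{if }f_0=0.
\end{equation}

\begin{lemma}\label{le3}
Let $f,h\in\mathcal A$ and $1\le K\le N$.
\begin{itemize}
\item[(i).] $\|fh\|\le6\|f\|\|h\|$. If $f_0=h_0=0$, then $|fh|_K\le8K^{-1}w_K\|f\|\|h\|$.
\item[(ii).] If $f_0=0$ and $\psi(u)=\sum_{j\ge0}\psi_ju^j$ with $|\psi_j|\le1/j!$, then
\[
\|\psi(f)\|\le\exp\big(|\bar f|+4\|f\|^{1/2}\big),\qquad |\psi(f)_k|\le q^kw_k\exp\big(4\|f\|^{1/2}\big),\quad 0\le k\le N.
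\]
\item[(iii).] $\|m\|\le1$ and $\|1/m\|\le2e^8$.
\end{itemize}
\end{lemma}

\proofof{Lemma}{le3}
The identity $R_K(fh)=\sum_{k<K}f_kR_{K-k}h+(R_Kf)(R_0h)$ and the product rule for coefficients give
\begin{equation}\label{conv}
|fh|_K\le\sum_{k=0}^K|f|_k|h|_{K-k},
\end{equation}
which also holds for $K=0$. Moreover,
\begin{equation}\label{wconv}
\sum_{k=1}^{K-1}w_kw_{K-k}\le4w_{K-1}\le4w_K/K.
\end{equation}
Indeed, the end terms contribute at most $2w_{K-1}$. For $K\ge4$, log-convexity of $(w_k)$ bounds each of the other $K-3$ terms by $w_2w_{K-2}=3w_{K-1}/(2K-3)$. Part (i) follows from \eqref{zero}--\eqref{wconv} and $\ve\le1/K$.

Let $U=\sum_{k\ge1}w_kz^k$, and write $\ll$ for coefficientwise inequality up to degree $N$. By \eqref{wconv}, $U^2\ll4zU$, and so $U^j\ll(4z)^{j-1}U$ for $j\ge1$. For $1\le j\le k$ we have $w_k/w_{k-j+1}\ge w_j\ge j!$. Therefore
\begin{equation}\label{Upow}
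U^j\ll\frac{4^j}{j!}\sum_{k\ge0}w_kz^k,\qquad j\ge0.
\end{equation}
In the setting of (ii), \eqref{conv} gives $\sum_k|\psi(f)|_kz^k\ll\exp(|\bar f|+\|f\|U)$, and similarly $\sum_kq^{-k}|\psi(f)_k|z^k\ll\exp(\|f\|U)$. Both claims follow from \eqref{Upow}, because $\sum_j(4\|f\|)^j/(j!)^2\le\exp(4\|f\|^{1/2})$.

Finally, $0\le1-\bar m\le\ve\le1/2$, and the first equality in \eqref{Rm} gives $|m|_k\le w_k$. Hence $\|m\|\le1$. Writing $1/m=\sum_j(1-m)^j$ we get
\[
\sum_k|1/m|_kz^k\ll\sum_{j\ge0}(1/2+U)^j=2\sum_{j\ge0}(2U)^j,
\]
and \eqref{Upow} yields $\|1/m\|\le2e^8$. \QED

Set $A(v)=(1+v)^2/\sqrt{\ln(e+v)}$. In the next lemma it is essential that $A(v)=o(v^2)$ as $v\to\infty$.

\begin{lemma}\label{le4}
Let $q\in\{1,2\}$ and $\Gamma_n\in\cG_r$ for some $r<b$. Suppose that $\|a\|\le C_0A(V)$ for all $\bx\in\R^d$. Then, with a constant $C$ depending only on $C_0$, for all $\bx$ and $1\le K\le N$
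\begin{equation}\label{transfer}
\big|\Delta_{n,K}(\bx)-\ve^Ke^{-V}R_K(Vm-a)\big|\le CK^{-1/2}w_K(q\ve)^K\qquad\text{and}\qquad|\Delta_{n,K}(\bx)|\le Cw_K(q\ve)^K.
\end{equation}
\end{lemma}

\proofof{Lemma}{le4}
In this proof all constants depend only on $C_0$. Put
\[
\delta=w_K(q\ve)^K,\qquad h=Vm-a,\qquad f=h/m=V-a/m.
\]
Then $h_0=f_0=0$, and $\|h\|+\|f\|\le CA(V)$ by Lemma \ref{le3}. In particular
\begin{equation}\label{lin}
\ve^Ke^{-V}|R_Kh|\le Ce^{-V/2}\delta,
\end{equation}
so only the first inequality in \eqref{transfer} needs a proof. From $A(v)=o(v^2)$ and \eqref{zero} we obtain
\begin{equation}\label{small}
4\|f\|^{1/2}\le C+V/4\quad\text{for all }\bx,\qquad |\bar f|\le C\ve A(V)\le C+V/4\quad\text{if }V\le4b^2.
\end{equation}
By \eqref{defP} the coefficients of $e^f$ are the $P_k$. By Lemma \ref{le1}, $F_n^n(u_n(\bx))=(1-v/n)^n$ with $v=V-\bar f\in[0,n]$.

Suppose first that $V\le4b^2$. We have $0\le e^{-v}-(1-v/n)^n\le v^2e^{-v}/n\le1/n$, and \eqref{wlow} gives $1/n\le e^{-b^2/2}/b\le K^{-1/2}\delta$. Thus
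\[
\big|\Delta_{n,K}(\bx)-\ve^Ke^{-V}R_K(e^f)\big|\le K^{-1/2}\delta.
\]
With $\psi(u)=(e^u-1-u)/u^2$ we can write
\[
e^f=1+h+h\cdot(1/m-1)+f\cdot\big(f\psi(f)\big).
\]
In each of the last two products both factors have zero constant coefficient. Lemma \ref{le3} and \eqref{small} therefore give $\ve^K|R_K(e^f)-R_Kh|\le CK^{-1}\delta A(V)^2e^{V/2}$. Since $A(V)^2e^{-V/2}$ is bounded, the claim follows in this case.

Suppose next that $V>4b^2$. By Lemma \ref{le3}(ii) and \eqref{small}, $|P_k|\le Cq^kw_ke^{V/4}$. Using $w_{K-j}\le w_K/j!$ we get
\[
e^{-V}\sum_{k<K}|P_k|\ve^k\le Ce^{-3b^2}\delta\sum_{j=1}^K\frac{b^{2j}}{j!}\le Ce^{-2b^2}\delta.
\]
Since $V_{\Gamma_n}(\bx+t\one)=e^{-t}V$, there is $\bx'\ge\bx$ with $V_{\Gamma_n}(\bx')=4b^2$. Applying \eqref{small} at $\bx'$, and then \eqref{wlow}, we find
\[
F_n^n(u_n(\bx))\le F_n^n(u_n(\bx'))\le Ce^{-3b^2}\le Ce^{-2b^2}\delta.
\]
The quantity in \eqref{lin} is also at most $Ce^{-2b^2}\delta$. As $e^{-2b^2}\le K^{-1/2}$, the lemma is proved. \QED

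\proofof{Theorem}{th1}
Take $q=1$ and $n$ so large that $b^2\ge4(1+r^2)$. The inequality $\sqrt u\,e^{-u/2}\le1$ with $u=K^{-1}\ln(1+V)$ shows that
\[
K^{-1/2}(1+V)^{-1/(2K)}\le\min\big(1,(\ln(1+V))^{-1/2}\big)\le C(\ln(e+V))^{-1/2}.
\]
So Lemma \ref{le2} gives $|a|_K\le Cw_KA(V)$ for $1\le K\le N$. The same holds for $K=0$, because $a_0=V$ and $\bar a=V+\ve R_1a$. Thus Lemma \ref{le4} applies and gives the upper bound in \eqref{main1}. Together with \eqref{Rm} and Lemma \ref{le2} it also gives, uniformly in $\bx$,
\begin{equation}\label{profile}
\Delta_{n,K}(\bx)=(-1)^Kw_K\ve^K\Big(\frac{(V-\theta_K)e^{-V}}{1+2K\ve}+O(K^{-1/2})\Big),\qquad1\le K\le N.
\end{equation}
Here $|V-\theta_K|e^{-V}\le\max(1,V)e^{-V}\le1$. On the other hand, by Markov's inequality and \eqref{mom},
\begin{equation}\label{theta}
0\le1-\theta_K\le\E e^{-M-S_{2K}}\le C4^{-K}/V.
\end{equation}
At a point with $V=1/K$ we therefore have $|V-\theta_K|e^{-V}\ge1-C/K$. This proves \eqref{main2}. Since $1+2K\ve\le3$, it also proves the lower bound in \eqref{main1} for $K\ge K_0$, where $K_0$ depends only on $r$.

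Now let $1\le K<K_0$. Choose $\bx^\circ$ with $V_{\Gamma_n}(\bx^\circ)=1$. Passing from $\bx^\circ$ to $\bx^\circ+t\one$ multiplies $G(s)$ by $e^{-st}$. Along this line, $e^ta_k$ is thus a polynomial in $t$ of degree $2k$ with leading coefficient $(-1)^k/(2^kk!)$. By \eqref{defP}, the restriction of $H_{\Gamma_n}P_K$ to the line is a linear combination of the functions
\[
t^le^{-jt}\exp(-e^{-t}),\qquad1\le j\le K,\quad0\le l\le2K,
\]
in which the coefficient for $(j,l)=(1,2K)$ equals $(-1)^{K+1}/(2^KK!)$. These functions are bounded and linearly independent. By the equivalence of norms on their span, $\|H_{\Gamma_n}P_K\|_\infty\ge c_K$, where $c_K>0$ depends only on $K$. If $b^2\ge K_0$, the upper bound for $K+1$ gives
\[
\|\Delta_{n,K}\|_\infty\ge c_K\ve^K-Cw_{K+1}\ve^{K+1}.
\]
Only finitely many $K$ are involved, so the lower bound follows after enlarging $n_0$. \QED

\proofof{Theorem}{th2}
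We may assume $r>0$. By \eqref{norming}, $b^2=2\ln n+O(\ln\ln n)$ and
\[
e_n:=\frac{e^{-b^2/2}}{\sqrt2}\sim\frac{\sqrt\pi\,b}n\sim\frac{\sqrt{2\pi\ln n}}n.
\]
Let $K\le N$, $\nu=2K\ve\in(0,2]$ and $I(\nu)=\nu\ln\nu-\nu+1\ge0$. Then $(2K\ve/e)^K=\exp(b^2(I(\nu)-1)/2)$. Fix $\gamma\in(0,1)$. For $|\nu-1|\ge\gamma$ the function $I$ is bounded away from zero, so $\|\Delta_{n,K}\|_\infty/e_n\to\infty$ uniformly, by \eqref{main1} and \eqref{wlow}. For $|\nu-1|<\gamma$, \eqref{main2} and Stirling's formula give, uniformly,
\[
\|\Delta_{n,K}\|_\infty=(1+o(1))\,\frac2{1+\nu}\,e^{b^2I(\nu)/2}\,e_n.
\]
Letting $\gamma\downarrow0$ we obtain $\min_{K\le N}\|\Delta_{n,K}\|_\infty\ge(1+o(1))e_n$. For $K=\lfloor\ln n\rfloor$ we have $\nu-1=O(\ve\ln b)$, whence $b^2I(\nu)\to0$ and $\|\Delta_{n,K}\|_\infty\sim e_n$.

It remains to exclude $K>N$. Given $\Gamma\in\cG_r$, the matrix $\one\one^\top-\Gamma/(2b^2)$ is a correlation matrix as soon as $b\ge r$. For the corresponding array and fixed $k$, Theorem \ref{th1} shows that $\ve^{-k}\Delta_{n,k}\to H_\Gamma P_k$. Passing to the limit in \eqref{profile} and using \eqref{theta}, we get
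\begin{equation}\label{late}
P_k(\Gamma,\bx)=(-1)^kw_k\big(1+O(k^{-1/2})\big)\qquad\text{for all }\Gamma\in\cG_r\text{ and }\bx\text{ with }V_\Gamma(\bx)=2.
\end{equation}
Return to the given array, choose $\bx$ with $V=2$, and put $t_k=e^{-2}P_k(\Gamma_n,\bx)\ve^k$ and $y_k=\Delta_{n,k}(\bx)/t_k$ for $k\ge N$. For large $n$, \eqref{late} gives $-t_{k+1}/t_k\ge3/2$ for all $k\ge N$, and \eqref{profile} gives $y_N\to1/3$. Since $\Delta_{n,k+1}(\bx)=\Delta_{n,k}(\bx)-t_k$, we have $y_{k+1}=(1-y_k)|t_k/t_{k+1}|$. By induction $y_k\in[0,2/3]$ for all $k\ge N$. Hence
\[
|\Delta_{n,k+1}(\bx)|=(1-y_k)|t_k|\ge|t_N|/3=\exp\big(-(1-\ln2+o(1))b^2\big),\qquad k\ge N.
\]
As $1-\ln2<1/2$, this is of larger order than $e_n$. \QED

\proofof{Theorem}{th3}
Here all constants are absolute and $\lambda=\lambda_n\in[0,b]$. In \eqref{defG} we may take $r=\lambda$ and $W=(\lambda Z,-\lambda Z)$. This shows that, for fixed $n,K,x,y$, the error $\Delta_{n,K}(x,y)$ is continuous in $\lambda\in[0,b]$. So we may assume $0<\lambda<b$. By Lemma \ref{le4} with $q=2$, inequality \eqref{main3} will follow from
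\begin{equation}\label{goal}
|a_K|+|R_Ka|\le C2^Kw_K(1+V)^{7/4},\qquad1\le K\le N;
\end{equation}
the case $K=0$ again follows from $a_0=V$ and $\bar a=V+\ve R_1a$.

For $\re z\ge0$ we have $1-\Phi(z)=\varphi(z)\int_0^\infty e^{-zu-u^2/2}\dd u$. The modulus of the integral is at most $\sqrt{\pi/2}$ and, after an integration by parts, at most $2/|z|$. Since $\Phi(-z)=1-\Phi(z)$, it follows that
\[
|\Phi(z)|\le1+2|\varphi(z)|\min(1,1/|\im z|),\qquad z\in\mathbb C.
\]
In \eqref{Gtwo} we have $e^{-sx}\varphi(s\lambda+\omega)=e^{-sy}\varphi(s\lambda-\omega)=\varphi(\omega)e^{-s(x+y)/2-\lambda^2s^2/2}$, and $\max(e^{-x},e^{-y})\le V$. Therefore
\begin{equation}\label{sector}
|G(\sigma+\ii t)|\le2V^\sigma\Big(1+e^{\lambda^2(t^2-\sigma^2)/2}\min\Big(1,\frac1{\lambda|t|}\Big)\Big),\qquad\sigma>0.
\end{equation}
In particular $|g|\le B:=16(1+V)^{7/4}$ on the trapezoid $\{\sigma+\ii t:1/4\le\sigma\le7/4,\ |t|\le\sigma\}$. Its boundary has distance $1/\sqrt2$ from the point $1$. Cauchy's inequalities give $|g^{(l)}(1)|/l!\le2^{l/2}B$, and hence $|a_K|\le2^Kw_KB$.

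If $|t|\le4/5$, then $1+\ii t$ lies inside the trapezoid, at distance at least $1/8$ from the boundary. Using that boundary as the contour in \eqref{Ra} we get $|D(1+\ii t)|\le C2^KB$. If $|t|>4/5$, then $\sqrt2|t|>9/8$, and the definition of $D$ gives
\[
t^{2K}|D(1+\ii t)|\le|g(1+\ii t)|+B\sum_{l<2K}(\sqrt2|t|)^l\le|g(1+\ii t)|+8B(2t^2)^K.
\]
With \eqref{sector} we conclude that, for all real $t$,
\[
t^{2K}|D(1+\ii t)|\le CB(2t^2)^K+2V\,1_{\{|t|>1\}}\,e^{\lambda^2(t^2-1)/2}\min\Big(1,\frac1{\lambda t^2}\Big).
\]
The density of $Z/b$ is $b\varphi(b)e^{-b^2(t^2-1)/2}$, so \eqref{Ra} yields
\[
\ve^K|R_Ka|\le CBw_K(2\ve)^K+4Vb\varphi(b)\int_1^\infty e^{-(b^2-\lambda^2)(t^2-1)/2}\min\Big(1,\frac1{\lambda t^2}\Big)\dd t.
\]
The integral is at most $1$: for $\lambda\ge1$ the integrand is at most $t^{-2}$, and for $\lambda<1$ we have $b^2-\lambda^2\ge3$. Moreover $b\varphi(b)\le Ce^{-b^2/4}\le Cw_K(2\ve)^K$ by \eqref{wlow}. This proves \eqref{goal}.

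For $K=\lfloor b^2/4\rfloor$, Stirling's formula gives $w_K(2\ve)^K\le Ce^{-K}\le Ce^{-b^2/4}\le C(b/n)^{1/2}$, which is the last assertion. \QED

\proofof{Corollary}{cor1}
Choose $r$ and a closed ball $\mathcal B$ around $\Gamma$, in the space of symmetric matrices with zero diagonal, such that $r^2\one\one^\top-\Gamma'/2$ is positive definite for all $\Gamma'\in\mathcal B$. In this proof constants may depend on $d,r,\mathcal B$ and the order of differentiation, but not on $\bx$.

Assume (i). Differentiating the density of $W$ in \eqref{defG}, we see that every partial derivative of $G^{(l)}(1)$ with respect to the entries of $\Gamma'$ has the form $\E[e^Mp(M,W)]$, where $p$ is a polynomial whose coefficients are bounded on $\mathcal B$. Since $|M|^le^M\le C(1+e^{3M/2})$, the Cauchy-Schwarz inequality and \eqref{mom} bound it by $C(1+V_{\Gamma'}(\bx))^{3/2}$. Now $H_{\Gamma'}P_j$ is $e^{-G(1)}$ times a polynomial in the $G^{(l)}(1)$. Hence each of its partial derivatives with respect to $\Gamma'$ is bounded on $\mathcal B\times\R^d$. Theorem \ref{th1} with $K+1$ terms and assumption (i) then give
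\[
F_n^n(u_n(\bx))=H_{\Gamma(\ve)}(\bx)\sum_{j=0}^KP_j(\Gamma(\ve),\bx)\ve^j+o(\ve^K)
\]
uniformly in $\bx$. Taylor's formula in $\ve$ yields (ii) with the stated $Q_k$.

Assume (ii), and fix $j\ne l$. Define $\lambda_n\ge0$ and $\lambda>0$ by $4\lambda_n^2=(\Gamma_n)_{jl}$ and $4\lambda^2=\Gamma_{jl}$. Set $x_j=x_l=0$ and let the other coordinates tend to infinity along a sequence on which all $Q_k$ converge. It follows that the $(j,l)$ margin of $F_n^n$ at $(b,b)$ equals $p(\ve)+o(\ve^K)$, for a polynomial $p$ with $p(0)=e^{-2\Phi(\lambda)}$. By Theorem \ref{th3} and \eqref{Gtwo}, the same quantity equals $\Psi(\lambda_n,\ve)+O(\ve^{K+1})$, where $\Psi$ is smooth and $\Psi(u,0)=e^{-2\Phi(u)}$. As $\partial_u\Psi(\lambda,0)\ne0$, there is a smooth function $\ell$ with $\ell(\Psi(u,z),z)=u$ near $(\lambda,0)$. Thus $\lambda_n=\ell(p(\ve),\ve)+o(\ve^K)$, and Taylor's formula gives (i) for the entry $(j,l)$. \QED

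\proofof{Proposition}{prop1}
Let $Z_1,Z_2,Z_3$ be independent standard normal variables, and for $b\ge2$ let $F_n$ be the distribution function of
\[
X_1=\sqrt{1-\ve}\,Z_1-Z_2/b,\qquad X_2=\sqrt{1-\ve^2}\,Z_1+\ve Z_3,\qquad X_3=\sqrt{1-\ve}\,Z_1+Z_2/b.
\]
Then $(\Gamma_n)_{13}=4$, while $(\Gamma_n)_{12}=(\Gamma_n)_{23}=2\ve^{-1}(1-\sqrt{(1-\ve)(1-\ve^2)})$ is analytic at $\ve=0$ with value $1$.

Put $\xi=b^2-b\sqrt{1-\ve}\,Z_1$. The event $\{\max(X_1,X_3)\le b\}$ equals $\{|Z_2|\le\xi\}$, and the event $\{X_2>b+1/(2b)\}$ equals $\{\xi<Y\}$, where
\[
Y=b^2-\frac{b^2+1/2-Z_3/b}{\sqrt{1+\ve}}=\frac{Z_3}b-\frac1{8b^2}+O\Big(\frac{1+|Z_3|}{b^3}\Big).
\]
Let $p_n$ be the probability that both occur, and let $\phi_n$ be the density of $\xi\sim N(b^2,b^2-1)$. By independence,
\[
p_n=\E\int_0^{Y_+}\phi_n(u)(2\Phi(u)-1)\dd u,\qquad Y_+=\max(Y,0).
\]
Since $n\varphi(b)/b=1+O(\ve)$, we have $n\phi_n(u)=e^{u-1/2}(1+O(\ve))$ on $[0,1]$ and $n\phi_n(u)\le Ce^{2u}$ on $[0,\infty)$. Consequently
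\[
\big|n\phi_n(u)(2\Phi(u)-1)-2\varphi(1)(u+u^2)\big|\le C(\ve u+u^3)e^{2u},\qquad u\ge0.
\]
Moreover, $\E Y_+^2=\frac12b^{-2}-\frac14\varphi(0)b^{-3}+O(b^{-4})$ and $\E Y_+^3=2\varphi(0)b^{-3}+O(b^{-4})$. Therefore
\[
np_n=2\varphi(1)\,\E\Big(\frac{Y_+^2}2+\frac{Y_+^3}3\Big)+O(b^{-4})=\frac{\varphi(1)}{2b^2}+\frac{13\varphi(0)\varphi(1)}{12b^3}+O(b^{-4}).
\]
Let $\pi_n=\PP(\max(X_1,X_3)\le b)=1-O(1/n)$. Then $F_n^n(u_n(\bx))=(\pi_n-p_n)^n=\pi_n^ne^{-np_n}+O(1/n)$. Theorem \ref{th3} with $\lambda_n=1$ gives $\pi_n^n=e^{-2\Phi(1)}+c'b^{-2}+O(b^{-4})$ for a constant $c'$. The assertion follows, with $c_2=-\frac{13}{12}\varphi(0)\varphi(1)e^{-2\Phi(1)}$. \QED

\end{document}
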